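# When is a change of speed a change of coordinates? Gain groups of asymptotically stable semiflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel linearized a class of asymptotically stable semiflows outside any neighbourhood of the equilibrium. There, a vector field $X$ cannot be told apart from its multiples $cX$, $c>0$. We ask for which $c$ the two are topologically conjugate on the whole space. We consider locally bounded vector fields on $\mathbb R^n$ that are locally Lipschitz and backward complete away from a globally asymptotically stable equilibrium. For every $n\ge2$, the sets of constants that occur are exactly the Polishable subgroups of $\mathbb R_{>0}$. For $n\ge3$, each occurs for a continuous, finite-time stable vector field. If the settling time is bounded near the equilibrium, then a conjugacy for a single $c\neq1$ forces $X$ to be conjugate to $-x/\|x\|_2$.

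## I. Introduction

The rate of convergence is among the first things that a topological linearization discards. For any $c>0$, the homeomorphism $x\mapsto\|x\|_2^{c-1}x$ turns $\dot x=-x$ into $\dot x=-cx$. Kvalheim and Sontag [2], building on [3], showed that the flow of any complete, uniquely integrable, continuous vector field with a globally asymptotically stable equilibrium is conjugate to that of $\dot x=-x$. For such flows, every constant change of speed is therefore a change of coordinates.

The same holds for the standard finite-time stable system

$$\dot x=-x/\|x\|_2,\tag{1}$$

where one can use $x\mapsto cx$, and for homogeneous systems of negative degree [5]. Moreover, Jongeneel [1] proved that a large class of asymptotically stable semiflows, including (1), is *practically* conjugate to $\dot x=-x$, that is, conjugate outside an arbitrarily small neighbourhood of the equilibrium. One might expect that speed is never a topological invariant of these systems.

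To test this, let $X$ generate a semiflow $\varphi$ on $\mathbb R^n$ and define its *gain group*

$$\Gamma(X):=\{c>0:\ h\circ\varphi^t=\varphi^{ct}\circ h\text{ for some homeomorphism }h\text{ of }\mathbb R^n\text{ and all }t\ge0\}.$$

This is a multiplicative subgroup of $\mathbb R_{>0}$. Which subgroups occur?

The expectation fails already for a small modification of (1) in the plane,

$$X_1(x):=-\frac{x}{\|x\|_2}\left(1+\frac{|x_2|\,\|x\|_2}{x_2^2+\|x\|_2^4}\right)^{-1},\qquad X_1(0):=0.\tag{2}$$

This system is finite-time stable, yet no two of its positive multiples are conjugate (Section III-A). Theorem II.2 answers the question for the backward complete case of [1] on $\mathbb R^n$. The groups that occur include all countable ones, uncountable ones of measure zero, and groups of arbitrarily high Borel complexity.

Everything is governed by discontinuities of the settling time. These were exhibited by Bhat and Bernstein [4], and they are the reason why the proof in [1] stops short of the equilibrium. The closest work on our question that we know of is in ergodic theory, where the analogous group is called the group of self-similarities of a flow [6]. Danilenko and Ryzhikov [7] showed that this group carries a Polish topology, and they realized countable groups and an uncountable meagre group. Our necessary condition is the analogue of theirs. Our main contribution is that, in the present setting, it is also sufficient.

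We borrow three ideas. The coordinates in Section II-A are those of [1]–[3]. Comparing semicontinuous functions up to homeomorphisms and continuous corrections is familiar from the study of Lelek functions [8]. Coding a tree in a linear order by dense colourings and finite blocks is due to Friedman and Stanley [9].

*Notation.* We write $\mathbb S:=\mathbb S^{n-1}$, identified when convenient with $\mathbb R^{n-1}\cup\{N\}$, and $C(\mathbb S)$ for the continuous real functions on it. We abbreviate lower semicontinuous to lsc. A *Polish group* is a separable, completely metrizable topological group.

## II. Main result

We work in case (I) of [1], with $\mathbb R^n$ as the basin of attraction.

**Assumption II.1.** *The vector field $X:\mathbb R^n\to\mathbb R^n$ is locally bounded, and locally Lipschitz on $\mathbb R^n\setminus\{0\}$. The origin is globally asymptotically stable under Filippov solutions. Solutions starting away from the origin exist for all negative times.*

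Solutions are classical and unique until they reach $0$, where they remain by stability. The *settling time* is

$$T^+_*(x):=\inf\{t\ge0:\varphi^t(x)=0\}\in[0,\infty],$$

and $X$ is *finite-time stable* when $T_*^+$ is finite everywhere.

A subgroup $\Gamma\subseteq\mathbb R_{>0}$ is *Polishable* if it admits a Polish group topology for which the inclusion into $\mathbb R_{>0}$ is continuous. For instance, countable subgroups are Polishable through the discrete topology. We use two standard facts [12, Ch. 2]. Closed subgroups of Polish groups, and quotients by closed normal subgroups, are Polish. An abelian Polish group has a complete, translation-invariant, compatible metric.

**Theorem II.2** (Gain groups).

**(I)** *If $X$ satisfies Assumption II.1, then $\Gamma(X)$ is Polishable.*

**(II)** *Let $n\ge2$ and let $\Gamma\subseteq\mathbb R_{>0}$ be a Polishable subgroup. Then $\Gamma=\Gamma(X)$ for some $X$ on $\mathbb R^n$ satisfying Assumption II.1. One can take $X$ continuous, $C^\infty$ away from $0$, pointing towards $0$, and equal to $-x/\|x\|_2^{1/2}$ outside any prescribed ball around $0$. If $n\ge3$, one can in addition take $X$ finite-time stable.*

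**(III)** *Let $X$ satisfy Assumption II.1, with $T_*^+$ bounded near $0$. If $T_*^+$ is continuous, then $X$ is conjugate to (1) and $\Gamma(X)=\mathbb R_{>0}$. Otherwise, $\Gamma(X)=\{1\}$.*

We first reduce the theorem to a statement about functions on the sphere. We then construct a function on the line that encodes a given group.

### A. From vector fields to functions on the sphere

Under Assumption II.1 there is a smooth, proper, strict Lyapunov function $V$ [10]. For any $\varepsilon>0$ there is a homeomorphism $P:\mathbb S\to V^{-1}(\varepsilon)$, by [11] and the topological Poincaré conjecture, see [1], [2]. We call $T:=T_*^+\circ P$ a *profile* of $X$. It is lsc, being the maximal forward existence time of a locally Lipschitz equation on $\mathbb R^n\setminus\{0\}$.

Along each orbit in $\mathbb R^n\setminus\{0\}$, the function $V$ decreases strictly from $+\infty$ to $0$. Hence

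$$\Phi:\{(\theta,t)\in\mathbb S\times\mathbb R:t<T(\theta)\}\to\mathbb R^n\setminus\{0\},\qquad\Phi(\theta,t):=\varphi^t(P(\theta)),$$

is a continuous bijection, and thus a homeomorphism by invariance of domain. Note that $T_*^+(\Phi(\theta,t))=T(\theta)-t$.

**Lemma II.3.** *Let $X$ and $Y$ satisfy Assumption II.1, with profiles $T_X$ and $T_Y$. Their semiflows are conjugate if and only if $T_Y\circ g=T_X+u$ for some homeomorphism $g$ of $\mathbb S$ and some $u\in C(\mathbb S)$.*

*Proof.* A conjugacy $h$ fixes $0$, preserves settling times and induces a bijection between the orbits in $\mathbb R^n\setminus\{0\}$. Write $h(\Phi_X(\theta,0))=\Phi_Y(g(\theta),u(\theta))$. Then $u$ is continuous and $g$ is a continuous bijection, hence a homeomorphism. Comparing settling times gives $T_X=T_Y\circ g-u$.

Conversely, given $g$ and $u$, set

$$h(\Phi_X(\theta,t)):=\Phi_Y(g(\theta),t+u(\theta)),\qquad h(0):=0.$$

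This bijection intertwines the semiflows and restricts to a homeomorphism of $\mathbb R^n\setminus\{0\}$. Let $0\ne x_k\to0$. The $t$-coordinate of $x_k$ is eventually nonnegative, so $h(x_k)$ eventually lies in the compact set $\{V_Y\le\varepsilon_Y\}\cup\Phi_Y(\mathbb S\times[-\|u\|_\infty,0])$. It has no accumulation point other than $0$, because $h^{-1}$ is continuous away from $0$. Thus $h$ is continuous at $0$, and by symmetry so is $h^{-1}$. ∎

Since $T/c$ is a profile of $cX$, we obtain $\Gamma(X)=\Gamma(T)$, where

$$\Gamma(T):=\{c>0:\ T\circ g=cT+u\text{ for some homeomorphism }g\text{ of }\mathbb S\text{ and }u\in C(\mathbb S)\}.\tag{3}$$

**Lemma II.4.** *Let $T:\mathbb S\to[0,\infty]$ be lsc and $R\in(0,1]$. Then $T+3$ is a profile of a vector field $X$ satisfying Assumption II.1 that is continuous, smooth away from $0$, points towards $0$, and equals $-x/\|x\|_2^{1/2}$ for $\|x\|_2\ge R$.*

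*Proof.* Take continuous functions $0\le T_k\uparrow T$, $k\geq1$, and smooth functions $S_k$ within $2^{-k-2}$ of $T_k+1-2^{-k}$. With $S_0:=0$, the functions $f_k:=S_k-S_{k-1}$ are positive and sum to $T+1$. Let $b_k\ge0$ be smooth, with integral $1$ and support in $(2^{-k}R,2^{1-k}R)$. For $s>0$ and $\theta\in\mathbb S$, put

$$w(s,\theta):=s^{-1/2}+\sum_kf_k(\theta)b_k(s),\qquad X(s\theta):=-\frac{\theta}{w(s,\theta)},\qquad X(0):=0.$$

The sum is locally finite. The bound $\|X(x)\|_2\le\|x\|_2^{1/2}$ gives continuity and backward completeness, and $\|x\|_2^2$ is a strict Lyapunov function. The settling time from $\theta$ is $\int_0^1w(s,\theta)\,ds=T(\theta)+3$. ∎

### B. A model on the line

We call the nondegenerate components of a compact set $Z\subset\mathbb R$ its *plateaus*, and order them from left to right.

**Lemma II.5.** *For every Polishable $\Gamma\subseteq\mathbb R_{>0}$ there are a compact set $Z\subset\mathbb R$ and an lsc function $\psi:Z\to[0,\infty]$ with the following properties.*

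*(a) The plateaus are open in $Z$, their union is dense in $Z$, and $\psi$ is constant and finite on each of them.*

*(b) For every $c\in\Gamma$ there are a homeomorphism $g$ of $\mathbb R$ with $g(Z)=Z$, and a compactly supported continuous $u:\mathbb R\to\mathbb R$, such that $\psi\circ g=c\psi+u$ on $Z$.*

*(c) There are sequences of plateaus $J_k^0$ and $J_k^1$, with $\psi(J_k^i)=i$, that converge to one point $x_0\in\partial Z$ and satisfy the following. If $\beta$ is a monotone permutation of the plateaus and $\psi(\beta J_k^i)\to\ell_i\in\mathbb R$ for $i=0,1$, with $\ell_0\ne\ell_1$, then $|\ell_1-\ell_0|\in\Gamma$.*

The set $Z$ will encode a tree whose nodes have two coordinates. Passing to a child shifts the coordinates and raises $\psi$ by a price. Along a branch of finite total price, the second coordinate converges in the Polish topology of $\ln\Gamma$, which yields (c). For (b), we match the tree with its rescaled copy and remove the mismatch gradually. The first coordinate sets the size of all errors and is corrected quickly, so the second can wait for suitable corrections.

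*Proof.* Let $H:=\ln\Gamma\subseteq\mathbb R$ with its Polish topology. Let $\rho(a)$ be the distance from $a$ to $0$ in a complete invariant metric on $H$. Replacing $\rho$ by $\rho+|\cdot|$, we may assume $\rho(a)\ge|a|$. Choose a countable $\rho$-dense subgroup $H_0$, and a sequence $a_1,a_2,\dots$ in $H_0$ that lists each element infinitely often.

Write elements of $\mathbb R\times H$ as $r=(r',r'')$ and put $\|r\|:=|r'|+\rho(r'')$. The countable subgroup $A:=\mathbb Q\times H_0$ is dense.

**Step 1: prices.** For $j\ge1$ and $b\in A$, let $\nu_j(b)$ be the minimum of $1$ and all numbers

$$4^{-j}|k|+|l|\rho(a_j),\qquad k,l\in\mathbb Z,\quad b=(8^{-j}k,\ la_j).$$

The function $\nu_j$ vanishes at $0$ and is symmetric and subadditive, so

$$|\nu_j(e+b)-\nu_j(e)|\le\nu_j(b)\qquad(e,b\in A).\tag{4}$$

The set $E_j:=\{b:\nu_j(b)<1\}$ is finite, and

$$|b'|\le2^{-j},\qquad\rho(b'')\le\nu_j(b)\qquad(b\in E_j).\tag{5}$$

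**Step 2: schedules.** A *schedule for $r\in\mathbb R\times H$ from depth $j\geq 0$* is a sequence $(r_i)_{i\ge j}$ with $r_j=r$, $r_i-r_{i+1}\in A$ and $\|r_i\|\to0$. Its *cost* is

$$\sup_{i\ge j}\|r_i\|+\sum_{i\ge j}\big(|r_i'|+\nu_{i+1}(r_i-r_{i+1})\big).$$

We claim that, for fixed $j$, every $r$ has a schedule of finite cost, and that this cost can be made to tend to $0$ as $\|r\|\to0$.

Obtain $r'_{i+1}$ from $r_i'$ by subtracting the multiple of $8^{-i-1}$ of largest absolute value between $0$ and $r_i'$. Then $|r_i'|\le\min\{|r'|,8^{-i}\}$ for $i>j$. This subtraction contributes at most $2^{i+1}|r_i'|$ to the price.

Next, by density, write $r''=\sum_kh_k$ with $h_k\in H_0$ and $\sum_k\rho(h_k)\le2\rho(r'')$. Choose $j<i_1<i_2<\cdots$ with $a_{i_k}=h_k$, and set $r_i'':=\sum_{k:\,i_k>i}h_k$. The resulting schedule costs at most

$$|r'|+4\rho(r'')+\sum_{i\ge j}(1+2^{i+1})|r_i'|.$$

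The claim follows by dominated convergence.

**Step 3: construction of $Z$ and $\psi$.** Let $Q$ be the set of bounded gaps of the middle-thirds Cantor set. It is a countable dense linear order without endpoints. Choose a colouring $p:Q\to A$ in which every colour is order-dense. Order $A\subseteq\mathbb R^2$ lexicographically. Choosing values one at a time, we obtain an increasing map $\iota:A\to Q$ with $p\circ\iota=\mathrm{id}$. Put $\nu_j(\iota(b)):=\nu_j(b)$, and $\nu_j(q):=1$ for $q\notin\iota(A)$.

A *node* is a finite word $m=q_1\cdots q_j$ in $Q$, of *depth* $|m|=j$. Its children are the words $mq$. Define

$$(\delta_m,s_m):=p(m):=\sum_{i=1}^jp(q_i),\qquad\kappa_m:=e^{\delta_m},\qquad\lambda_m:=\kappa_m\big(1+\tanh(s_m-\delta_m)\big),$$

$$B_\varnothing:=0,\qquad B_{mq}:=B_m+\kappa_m\nu_{|m|+1}(q).$$

We assign a closed interval $I_m$ to each node, starting with $I_\varnothing:=[0,1]$. In the left third of $I_m$, place $|m|+3$ disjoint, closed, nondegenerate intervals, the first starting at the left endpoint. They form the *block* of $m$. Let $C_m$ be the affine copy of the Cantor set spanning the right third of $I_m$. Let $I_{mq}$ be the closed middle third of its gap $q$.

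Let $Z$ consist of all blocks, all sets $C_m$, and the *ends* $\bigcap_jI_{m_j}$ of the infinite branches $(m_j)$. It is compact, since it arises from $[0,1]$ by removing open intervals. Each $Z\cap I_m$ is open and closed in $Z$. The same holds for the intervals in the blocks, and their union is dense in $Z$. Hence they are exactly the plateaus. Define

- $\psi:=B_m+\kappa_m$ on $C_m$ and on the first plateau of the block of $m$;
- $\psi:=B_m+\lambda_m$ on the second plateau of that block;
- $\psi:=B_m$ on its remaining plateaus;
- $\psi:=\lim_jB_{m_j}$ at the end of the branch $(m_j)$.

We have $\psi\ge B_m$ on $Z\cap I_m$, so $\psi$ is lsc at the ends. It is lsc at points of $C_m$ because $B_{mq}=B_m+\kappa_m$ for all but finitely many $q$. It is constant on each plateau. Thus $\psi$ is lsc and (a) holds.

**Step 4: proof of (c).** Let $m_j$ consist of $j$ copies of $\iota(0)$, and let $x_0$ be the end of this branch. Along it, $B=0$ and $\kappa=\lambda=1$. Let $(J_k^0)$ list the third plateaus of the blocks of the $m_j$. Let $(J_k^1)$ list their first and second plateaus.

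Let $\beta$ be as in (c). There is a first plateau but no last one, so $\beta$ is increasing. Two plateaus belong to the same block exactly when only finitely many plateaus lie between them. Hence $\beta$ maps blocks onto blocks and, by their sizes, preserves depth. The parent of a node of depth $j+1$ owns the last block of depth $j$ to the left of that node's block. So $\beta$ also preserves parents, and it sends $(m_j)$ to a branch $\tilde m_j=q_1\cdots q_j$.

The hypothesis now says that

$$B_{\tilde m_j}\to\ell_0,\qquad\kappa_{\tilde m_j}\to c,\qquad\lambda_{\tilde m_j}\to c,$$

where $c:=\ell_1-\ell_0$ must be positive. The last two limits give $s_{\tilde m_j}\to\ln c$ in $\mathbb R$. The first two give $\sum_j\nu_j(q_j)<\infty$. In particular, $q_j\in\iota(E_j)$ for large $j$, and (5) yields $\sum_j\rho(p(q_j)'')<\infty$. Therefore $s_{\tilde m_j}$ converges in $(H,\rho)$. Since $\rho\ge|\cdot|$, its limit is $\ln c$, and so $c\in\Gamma$.

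**Step 5: matching the tree with its rescaled copy.** Fix $c=e^\tau$ with $\tau\in H$. We construct order automorphisms $\pi_m$ of $Q$. They define a permutation $\pi$ of the nodes by $\pi\varnothing=\varnothing$ and $\pi(mq)=(\pi m)(\pi_mq)$. The *mismatch* at $m$ is

$$r(m):=p(m)+(\tau,\tau)-p(\pi m),$$

so that

$$\kappa_{\pi m}=c\,\kappa_m\,e^{-r(m)'}.\tag{6}$$

At the same time, we partition the nodes into rooted subtrees, called *clusters*. Each cluster carries a schedule $(r_i)$ from the depth of its root, and $r(m)=r_{|m|}$ for all its nodes $m$. Fix a summable family of positive numbers $\epsilon_m$ indexed by the nodes. Start a cluster at $\varnothing$ with a schedule of finite cost for $(\tau,\tau)$.

Suppose that $m$ has depth $j$, and that $\pi m$ and the cluster of $m$ have been determined. Put $b:=r_j-r_{j+1}$ and $F:=E_{j+1}\cup(E_{j+1}-b)$. On the finite set $\iota(F)$, define the increasing map

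$$\pi_m(\iota(e)):=\iota(e+b).$$

The corresponding children have mismatch $r_{j+1}$, and we add them to the cluster of $m$.

Extend $\pi_m$ to an order automorphism of $Q$ by a back-and-forth construction. At the $k$th step, $k\ge1$, one of $q$ and $\pi_mq$ is prescribed. The other must be chosen in an open interval of $Q$, where every colour is available. Since $A$ is dense, we can make

$$r(mq)=r_j+p(q)-p(\pi_mq)$$

as small as we like. Meanwhile, $\kappa_{mq}$ stays bounded: it is fixed if $q$ is prescribed, and it is controlled by (6) if $\pi_mq$ is prescribed. By Step 2, we can therefore ensure that $r(mq)$ has a schedule from depth $j+1$ whose cost $\gamma$ satisfies

$$\gamma\le1,\qquad\kappa_{mq}\gamma\le2^{-k}\epsilon_m.\tag{7}$$

Start a new cluster at $mq$ with this schedule. This completes the recursion.

Both $\iota(F)$ and its image contain $\iota(E_{j+1})$. Thus $q$ and $\pi_mq$ both have price $1$ when $q\notin\iota(F)$. Together with (4), this gives

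$$|\nu_{j+1}(\pi_mq)-\nu_{j+1}(q)|\le\nu_{j+1}(r_j-r_{j+1})\qquad\text{for all }q\in Q.\tag{8}$$

**Step 6: the errors vanish.** Put $\Delta_m:=B_{\pi m}-cB_m$ and

$$\omega_m:=\sup_{\tilde m}\big(|\Delta_{\tilde m}-\Delta_m|+|\kappa_{\pi\tilde m}-c\kappa_{\tilde m}|+|\lambda_{\pi\tilde m}-c\lambda_{\tilde m}|\big),$$

where $\tilde m$ ranges over $m$ and its descendants. We claim that, for each $\eta>0$, only finitely many nodes have $\omega_m>\eta$.

Let $K$ be a cluster with root $m_K$, schedule $(r_i)$ and cost $\gamma_K$. By (5), passing from depth $i$ to depth $i+1$ within $K$ changes $\delta$ by at most $2^{-i-1}+|r_i'|+|r_{i+1}'|$. Hence $\kappa_m\le e^{1+2\gamma_K}\kappa_{m_K}$ on $K$.

Put $M_K:=c\,e^{1+3\gamma_K}\kappa_{m_K}$. The function $1+\tanh$ is $1$-Lipschitz and bounded by $2$. So, for $m\in K$ of depth $j$ and any $q\in Q$, (6) and (8) give

$$|\kappa_{\pi m}-c\kappa_m|\le M_K|r_j'|,\qquad|\lambda_{\pi m}-c\lambda_m|\le3M_K\|r_j\|,$$

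$$|\Delta_{mq}-\Delta_m|\le M_K\big(|r_j'|+\nu_{j+1}(r_j-r_{j+1})\big)=:d_{K,j}.$$

By (7), $\sum_KM_K\gamma_K<\infty$. It follows that $\sum_{K,j}d_{K,j}<\infty$. Since each schedule tends to $0$, it also follows that $4M_K\|r_j\|>\eta/2$ for only finitely many pairs $(K,j)$.

Choose a finite set of pairs that contains these, and outside which the $d_{K,j}$ sum to at most $\eta/2$. A cluster has finitely many nodes at each depth. The chosen pairs therefore correspond to finitely many nodes, with finitely many ancestors. A downward path meets each pair at most once, so every other node has $\omega_m\le\eta$. This proves the claim.

**Step 7: proof of (b).** Map the plateaus in the block of $m$, increasingly and in order, onto those of $\pi m$. Map $C_m$ onto $C_{\pi m}$ by the increasing homeomorphism that induces $\pi_m$ on gaps. Map the end of $(m_j)$ to the end of $(\pi m_j)$. This is an increasing bijection of the compact set $Z$, so it extends to a homeomorphism $g$ of $\mathbb R$.

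On the plateaus and the sets $C_m$, put $u:=\psi\circ g-c\psi$. At the end of $(m_j)$, put $u:=\lim_j\Delta_{m_j}$, which exists and is finite by Step 6. Then $\psi\circ g=c\psi+u$ on all of $Z$, and

$$|u-\Delta_m|\le\omega_m\quad\text{on }Z\cap I_m.$$

Hence $u$ is continuous at the ends. It is constant on each plateau. On $C_m$ it equals $\Delta_m+\kappa_{\pi m}-c\kappa_m$, which is also the value of $\Delta_{mq}$ for all but finitely many $q$. Step 6, applied to the nodes $mq$, now gives continuity at the points of $C_m$. Finally, extend $u$ to a compactly supported continuous function on $\mathbb R$. ∎

### C. Proof of Theorem II.2

**(I)** Let $T$ be a profile of $X$. Consider the maps

$$(\theta,y)\mapsto(g(\theta),\,cy+u(\theta))$$

of $\mathbb S\times\mathbb R$, with $(g,u,c)\in\mathrm{Homeo}(\mathbb S)\times C(\mathbb S)\times\mathbb R_{>0}$. With the product topology, they form a Polish group that acts continuously. The identity $T\circ g=cT+u$ says that such a map sends the epigraph $\{(\theta,y):y\ge T(\theta)\}$ onto itself. The epigraph is closed, so its stabilizer $G$ is a closed subgroup. By (3), $\Gamma(X)$ is the image of $G$ under the continuous homomorphism $(g,u,c)\mapsto c$. The quotient of $G$ by the kernel provides the Polish topology.

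**(II)** Adding a constant to $T$ does not change $\Gamma(T)$. By Lemma II.4, it suffices to find an lsc $T:\mathbb S\to[0,\infty]$ with $\Gamma(T)=\Gamma$ that is finite everywhere if $n\ge3$. Take $Z$ and $\psi$ from Lemma II.5, and choose interior points $x_k^i\in J_k^i$.

*The case $n=2$.* Put $T:=\psi$ on $Z$, $T:=\infty$ on $\mathbb R\setminus Z$, and $T(N):=0$. This function is lsc, and (b) gives $\Gamma\subseteq\Gamma(T)$.

Conversely, let $T\circ g=cT+u$. Then $g$ preserves $\{T<\infty\}$. By (a), the only isolated point of this set is $N$, and its closure is $Z\cup\{N\}$. So $g$ restricts to a homeomorphism of $\mathbb R$ preserving $Z$, and it permutes the plateaus monotonically. Moreover,

$$\psi(gJ_k^i)=ci+u(x_k^i)\to ci+u(x_0).$$

By (c), $c\in\Gamma$.

*The case $n\ge3$.* Write $\mathbb S=(\mathbb R\times\mathbb R^{n-2})\cup\{N\}$ and fix a unit vector $e_1\in\mathbb R^{n-2}$. Put

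$$T(x,y):=\|y-\psi(x)e_1\|_2\quad\text{if }x\text{ is interior to a plateau},$$

and $T:=0$ elsewhere. This function is finite and lsc. For $c\in\Gamma$, take $g$ and $u$ from (b). The homeomorphism

$$\Theta(x,y):=(g(x),\,cy+u(x)e_1),\qquad\Theta(N):=N,$$

satisfies $T\circ\Theta=cT$. Thus $\Gamma\subseteq\Gamma(T)$.

Conversely, let $T\circ\Theta=cT+v$ for a homeomorphism $\Theta$ and $v\in C(\mathbb S)$. Then $\Theta$ preserves the closure of the discontinuity set of $T$. By (a), this closure is

$$\Sigma=(\partial Z\times\mathbb R^{n-2})\cup\{N\}.$$

Since $T=0$ on $\Sigma$, also $v=0$ on $\Sigma$.

The set $\Sigma$ is a union of spheres of positive dimension meeting at $N$, and $N$ is its only cut point. Hence $\Theta$ fixes $N$ and permutes the open slabs that form the components of $\mathbb R^{n-1}\setminus\Sigma$. The slabs over plateaus are those on which $T$ is unbounded, so $\Theta$ induces a permutation $\beta$ of the plateaus. One slab lies between two others exactly when it separates them in $\mathbb R^{n-1}$. Therefore $\beta$ is monotone.

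Let $\Theta_2$ be the $y$-component of $\Theta$. For all $y$,

$$\|\Theta_2(x_k^i,y)-\psi(\beta J_k^i)e_1\|_2=c\|y-ie_1\|_2+v(x_k^i,y),$$

and $v(x_k^i,y)\to v(x_0,y)=0$. Taking $y=ie_1$ shows that $\psi(\beta J_k^i)$ converges to a number $\ell_i$ with $\Theta_2(x_0,ie_1)=\ell_ie_1$. Taking $i=0$ and $y=e_1$ then gives $|\ell_1-\ell_0|=c$. By (c), $c\in\Gamma$.

**(III)** Using a small level set of $V$, we obtain a bounded profile $T$. The number

$$D(T):=\inf_{u\in C(\mathbb S)}\|T-u\|_\infty$$

is finite and satisfies $D(T\circ g)=D(T)$ and $D(cT+u)=cD(T)$. If $\Gamma(X)\ne\{1\}$, then (3) forces $D(T)=0$, so $T$ is continuous. The profile is also continuous whenever $T_*^+$ is.

System (1) has a constant profile. So, if $T$ is continuous, Lemma II.3 provides a conjugacy $h$ from $X$ to (1). In that case $\Gamma(X)=\mathbb R_{>0}$, and $T_*^+=\|h\|_2$ is continuous. Both assertions follow. ∎

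**Remark II.6** (A zero-one law). Polishable subgroups are Borel, as injective continuous images of Polish spaces. By Steinhaus' theorem, a proper Borel subgroup of $\mathbb R_{>0}$ has measure zero. Under Assumption II.1, $X$ is therefore conjugate to $cX$ either for every $c$ or for almost no $c$.

The restriction $n\ge2$ in (II) is necessary. For $n=1$ the sphere has two points, and (3) gives $\Gamma(X)=\mathbb R_{>0}$ with $g=\mathrm{id}$.

## III. Examples

### A.

In polar coordinates $(s,\alpha)$, the reciprocal speed of (2) is $1+|\sin\alpha|/(\sin^2\alpha+s^2)$. Integrating over $s\in(0,1)$ gives the profile

$$T(\alpha)=\begin{cases}1+\arctan(1/|\sin\alpha|)&\sin\alpha\ne0,\\ 1&\sin\alpha=0.\end{cases}$$

It is bounded and jumps by $\pi/2$. By Theorem II.2(III), $\Gamma(X_1)=\{1\}$. For $cX_1$ the jump is $\pi/(2c)$, and no change of coordinates can alter it.

Compare this with the field

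$$X_0(x)=\Big(-x_1,\ -\frac{x_2}{|x_2|+x_1^2}\Big)$$

from [1]. Its profile is finite at exactly two points. Any continuous $u$ that equals $(1-c)T$ at those points satisfies $T=cT+u$, so $\Gamma(X_0)=\mathbb R_{>0}$. Yet, by Lemma II.3, $X_0$ is conjugate neither to (1) nor to $\dot x=-x$. The boundedness hypothesis in (III) thus cannot be dropped.

### B.

Every countable subgroup $\Gamma$ occurs for a finite-time stable system already in the plane. Colour the bounded gaps of the Cantor set $C\subset\mathbb R\cup\{N\}$ by the elements of $\Gamma$, with every colour order-dense. Let $T$ equal the colour on each gap, and $0$ elsewhere. This function is finite and lsc, so Lemma II.4 applies.

For $c\in\Gamma$, a back-and-forth construction gives an increasing permutation of the gaps that multiplies each colour by $c$. It is induced by a homeomorphism $g$ with $T\circ g=cT$.

Conversely, let $T\circ g=cT+u$. The discontinuity set of $T$ is $C$, so $g(C)=C$ and $u=0$ on $C$. The function $u$ is constant on each gap, hence zero there. Evaluating on a gap of colour $1$ shows that $c$ is a colour.

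For instance, there is a planar finite-time stable $X$ that is conjugate to $cX$ exactly when $c$ is rational.

### C.

Let $H:=\{\tau\in\mathbb R:\operatorname{dist}(k!\,\tau,\mathbb Z)\to0\}$. The map $\tau\mapsto(\tau,(k!\,\tau\bmod1)_k)$ identifies $H$ with a closed subgroup of the product of $\mathbb R$ and the group of null sequences in $\mathbb R/\mathbb Z$. So $H$ is Polishable.

It contains every subseries sum of $\sum_k1/k!$ and is therefore uncountable. It does not contain $e/2$, since for even $k$ the number $k!\,e$ is within $1/k$ of an odd integer. Hence $\exp(H)$ is an uncountable gain group of measure zero.

More generally, $\mathbb R$ has Polishable subgroups of arbitrarily high Borel rank [13], so the same is true of gain groups.

On the other hand, some $\sigma$-compact groups never occur. A Cantor set that is linearly independent over $\mathbb Q$ generates an uncountable free abelian subgroup of $\mathbb R$. Any Polish group topology on a free abelian group is discrete [14]. This subgroup is thus not Polishable, and its exponential is not a gain group.

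## IV. Discussion

All vector fields constructed for Theorem II.2(II) have the same orbits, and they can be made to agree outside any given ball. All are practically linear in the sense of [1]. Their gain groups are determined inside the neighbourhood that practical linearization leaves out. In particular, trajectory data collected outside such a neighbourhood does not determine the gain group.

One case of the realization problem remains open. Our general planar construction uses infinite settling times. For *finite-time stable* planar systems, we have realized the countable groups and $\mathbb R_{>0}$, but we have not determined which other groups occur. We have also not treated systems that are backward incomplete, which form case (II) of [1].

Finally, the semialgebraic fields $X_1$ and $X_0$ realize the two extreme groups, whereas our intermediate examples require infinite constructions. It would be interesting to know which gain groups a semialgebraic vector field can have.
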